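\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sL}{\mathcal L}
\newcommand{\sS}{\mathcal S}
\newcommand{\I}{\mathbb I}

\title{Optimal Stopping of a Stable Excursion and an $\alpha$-stable Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two optimal stopping problems for pinned processes with jumps. For the normalised excursion of an $\alpha$-stable process with no negative jumps, $1<\alpha<2$, and the payoff $x^n$, $n>0$, it is optimal to stop at first passage over $C(1-t)^{1/\alpha}$. We determine $C$ and the value. For the linear payoff, we prove that a rule of the same form is optimal, from every starting point, for the bridge to zero of every non-monotone strictly stable process. We determine $C$ when the jumps are one-sided, and for the Cauchy process with arbitrary drift.
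\end{abstract}

\section{Introduction}
In this paper we first stop a normalised stable excursion. Let $X=\{X_t\}_{0\le t\le1}$ be the excursion of unit length of an $\alpha$-stable process with no negative jumps, where $1<\alpha<2$. For every $n>0$ we compute $\sup_{\tau\le1}\mathbb E[X_\tau^n]$ and show that it is attained by
\begin{equation}\label{eq:rule}
\tau^*=\inf\{s: X_s\ge C(1-s)^{1/\alpha}\},
\end{equation}
where $C$ is the unique root of an explicit equation (Theorem~\ref{thm:exc}).

The second part of the paper allows jumps in both directions. There $X$ is the bridge to zero of any non-monotone strictly stable process of index $\alpha\in(0,2)$, and
\[
V(t,x)=\sup_{t\le\tau\le1}\mathbb E_{t,x}[X_\tau].
\]
Our main result, Theorem~\ref{thm:bridge}, is that a rule of the form \eqref{eq:rule} is optimal for every index, every asymmetry and every starting point. We determine $C$ for the Cauchy process with any drift (Theorem~\ref{thm:cauchy}) and for one-sided jumps (Corollary~\ref{cor:onesided}). For example, for the standard Cauchy bridge $C=-\cot\theta\approx0.566$, where $\theta\in(0,\pi)$ solves
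\[
\cos\Big(\frac{\theta^2}{2\pi}\Big)\exp\Big(\frac1\pi\int_0^\theta s\cot s\,ds\Big)=1 .
\]
In the remaining cases we do not obtain a formula for $C$.

The problem for the Brownian bridge was solved by Shepp~\cite{Shepp}, and again, along with other payoffs, by Ekstr\"om and Wanntorp~\cite{EW}. Later work treats modified drifts~\cite{Gorgens}, two stopping times~\cite{BCSY}, exponential payoffs~\cite{DM}, unknown pinning times~\cite{Glover} and Ornstein--Uhlenbeck bridges~\cite{ADG}. Our starting point is the paper of Hobson and Liu~\cite{HL}, who solved the problem for the Brownian excursion and for Bessel bridges with power payoffs. All of these processes are continuous. For stable processes without pinning, related boundaries arise in the $S_n/n$ problem (Thompson and Owen~\cite{TO}) and in predicting the supremum when there are no negative jumps (Bernyk, Dalang and Peskir~\cite{BDP}). Ciss\'e, Patie and Tanr\'e~\cite{CPT} give a general method for processes without positive jumps which are started below the optimal level. We know of no earlier solution for a stable bridge or excursion with $\alpha<2$.

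The main difficulty is to show that the stopping region is a half-line. For a diffusion, the check to be made above a candidate boundary is local: the payoff must have negative drift. Downward jumps make it nonlocal, since the process can re-enter the continuation region from any height. We use a deterministic time change, as Shepp did, and then prove that the gain from these jumps never exceeds the loss from the drift. This relies on a shape property of stable densities, which we deduce from a theorem of Kwa\'snicki~\cite{Kw}. The explicit solutions come from scale functions and, in the Cauchy case, from a Riemann--Hilbert problem.

Throughout, $L$ is a strictly stable process, with law $\mathbf P_x$ when $L_0=x$. We put $\rho=\mathbf P_0(L_1>0)\in(0,1)$, $\hat\rho=1-\rho$ and $\gamma=\alpha\hat\rho$. The admissible parameters are those with $\alpha\rho\le1$ and $\gamma\le1$. We fix the scale by
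\[
\mathbf E_0[e^{i\xi L_1}]=e^{-\Psi(\xi)},\qquad \Psi(\xi)=\xi^\alpha e^{-i\pi\alpha(\rho-1/2)},\quad \xi>0 .
\]
The generator of $L$ is $\mathcal A$ and its L\'evy measure is $\nu$. On $(-\infty,0)$, $\nu$ has density $c_-|z|^{-1-\alpha}$ with $c_-=\Gamma(1+\alpha)\sin(\pi\gamma)/\pi$. Let $q$ be the density of $-L_1$ under $\mathbf P_0$, which is smooth and positive, and set
\[
q_t(x)=t^{-1/\alpha}q(xt^{-1/\alpha}),\qquad G(y)=yq(y),\qquad \Phi(y)=\int_{-\infty}^yq(z)\,dz .
\]
Standard facts about these objects can be found in \cite{Bertoin,Zol}.

\section{Optimal stopping of a stable excursion}\label{sec:exc}
In this section $1<\alpha<2$ and $\gamma=1$. Then $L$ has no negative jumps, $\mathbf E_0[e^{-sL_1}]=e^{s^\alpha}$, and $q$ and its derivatives decay faster than any power at $+\infty$. Under $\mathbf P_x$, $x>0$, the hitting time $\zeta$ of zero has Laplace transform $e^{-x\lambda^{1/\alpha}}$ and density $k_t(x)=G(xt^{-1/\alpha})/t$. The scale function is
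\[
W_\lambda(z)=\sum_{j\ge0}\frac{\lambda^jz^{\alpha j+\alpha-1}}{\Gamma(\alpha j+\alpha)}\,\I\{z>0\}.
\]
The $\lambda$-resolvent densities from $x$ to $z$ of $L$ killed at $\zeta$, and of $L$ itself, are respectively
\begin{equation}\label{eq:resolvents}
e^{-x\lambda^{1/\alpha}}W_\lambda(z)-W_\lambda(z-x),\qquad
\alpha^{-1}\lambda^{1/\alpha-1}e^{(z-x)\lambda^{1/\alpha}}-W_\lambda(z-x),
\end{equation}
see \cite[Chapter 8]{Kyp}. The excursion measure is the limit of $x^{-1}\mathbf P_x$, killed at $\zeta$, as $x\downarrow0$. Its entrance density $e_s(z)$ has Laplace transform $W_\lambda'(z)-\lambda^{1/\alpha}W_\lambda(z)$ in $s$.

\begin{definition}
For $t<1$ and $x>0$, $\mathbb P_{t,x}$ is the law of $L$ started from $x$ at time $t$ and conditioned to first hit zero at time $1$. On $[t,s]$, $s<1$, it has density $k_{1-s}(X_s)/k_{1-t}(x)$ with respect to the killed process. The normalised stable excursion, with law $\mathbb P_{0,0}$, has these transitions and the marginal densities $e_s(z)k_{1-s}(z)/q(0)$. In all cases $X_{1-}=X_1=0$. See \cite[Chapter VIII]{Bertoin}.
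\end{definition}

Fix $n>0$ and let $V(t,x)=\sup_{t\le\tau\le1}\mathbb E_{t,x}[X_\tau^n]$. By scaling, $V(t,x)=(1-t)^{n/\alpha}V(0,x(1-t)^{-1/\alpha})$.

We begin with the drift of the payoff. Since $\partial_tk_t=\mathcal Ak_t$, we have $(\mathcal A-\partial_t)(x^nk_t(x))=t^{n/\alpha-2}f(xt^{-1/\alpha})$, where
\[
f(y)=\int_0^\infty\big[((y+z)^n-y^n)G(y+z)-ny^{n-1}zG(y)\big]\nu(dz).
\]
Taking two-sided Laplace transforms shows that
\begin{equation}\label{eq:qid}
\int_0^\infty z\Big(\frac{q(y+z)}{q(y)}-1\Big)\nu(dz)=-y .
\end{equation}
Hence, with $\chi(v)=(1+v)^{n+1}-1-(n+1)v$,
\begin{equation}\label{eq:f}
f(y)=y^{n+1}\Big[\int_0^\infty\chi(z/y)\,q(y+z)\,\nu(dz)-nq(y)\Big].
\end{equation}
Splitting the integral at $z=y$ gives $f(y)=O(1+y^{n+1-\alpha}\log(1/y))$ as $y\downarrow0$. In particular $y^{\alpha-2}f(y)$ is integrable at zero. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:sign}
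There is $y_0\in(0,\infty)$ such that $f>0$ on $(0,y_0)$ and $f<0$ on $(y_0,\infty)$.
\end{lemma}

Under $\mathbb P_{0,y}$, $y>0$, the process $Y_s=e^{s/\alpha}X_{1-e^{-s}}$ is a time-homogeneous strong Markov process with no negative jumps. It reaches any level $z\in(0,y)$ with positive probability, at a time which we call $\sigma_z$. Define
\[
R\phi(y)=\mathbb E_{0,y}\int_0^\infty e^{-ns/\alpha}\frac{\phi(Y_s)}{G(Y_s)}\,ds,\qquad \phi_t(z)=t^{n/\alpha-2}\phi(zt^{-1/\alpha}).
\]
We also need the two series
\[
\psi_i(y)=\sum_{j\ge0}\frac{\big(\frac{n-i}{\alpha}\big)_j}{\Gamma(\alpha j+\alpha-i)}\,y^{\alpha j+\alpha-1-i},\qquad i=0,1,
\]
where $(a)_j=a(a+1)\cdots(a+j-1)$. They converge for all $y>0$, and are of the type introduced by Patie~\cite{Patie}. The change of measure and scaling give
\[
T^{n/\alpha-1}(G\,R\phi)(xT^{-1/\alpha})=\mathbf E_x\int_0^{T\wedge\zeta}\phi_{T-s}(L_s)\,ds .
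\]
We take the Laplace transform in $T$, use \eqref{eq:resolvents} and integrate the series for $W_\lambda$ term by term. Provided $\int_0^\infty\psi_0|\phi|<\infty$, we obtain
\begin{multline}\label{eq:laplace}
\int_0^\infty e^{-\lambda T}T^{n/\alpha-1}(G\,R\phi)(xT^{-1/\alpha})\,dT\\
=\Gamma(n/\alpha)\lambda^{-n/\alpha}e^{-x\lambda^{1/\alpha}}\int_0^\infty\psi_0\phi
-\int_0^\infty\!\!\int_x^\infty e^{-\lambda t}W_\lambda(z-x)\phi_t(z)\,dz\,dt .
\end{multline}
For such $\phi$ it follows that $R|\phi|$ is finite almost everywhere. It is then finite everywhere, because $R|\phi|(y')\ge\mathbb E_{0,y'}[e^{-n\sigma_y/\alpha}]R|\phi|(y)$ for $y'>y$.

\begin{lemma}\label{lem:root}
For $y>0$ we have $R|f|(y)<\infty$, and for every stopping time $\sigma\le\infty$,
\begin{equation}\label{eq:dynkin}
\mathbb E_{0,y}[e^{-n\sigma/\alpha}Y_\sigma^n;\sigma<\infty]=y^n+\mathbb E_{0,y}\int_0^\sigma e^{-ns/\alpha}\frac{f(Y_s)}{G(Y_s)}\,ds .
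\end{equation}
Moreover, there is exactly one $C>0$ such that
\begin{equation}\label{eq:C}
\int_0^C\psi_0(y)f(y)\,dy=0,
\end{equation}
and $C>y_0$.
\end{lemma}
\begin{proof}
It\^o's formula for $x^nk_t(x)$ gives \eqref{eq:dynkin} for $\sigma\wedge\sigma_\epsilon\wedge\epsilon^{-1}$. Changing measure at first passage over $b$, we find
\[
\mathbb P_{0,y}(\sup X>b)\le\sup_{t\le1,\,z\ge b}k_t(z)/k_1(y),
\]
which decays faster than any power of $b$. Thus $\sup X^n$ is integrable. Also $Rf^+<\infty$ by Lemma~\ref{lem:sign}. Letting $\epsilon\downarrow0$ gives \eqref{eq:dynkin}. The case $\sigma=\infty$ shows that $R|f|<\infty$ and $Rf(y)=-y^n$.

Suppose that $\int\psi_0|f|<\infty$. Since $R|f|(y)\ge y^n$, \eqref{eq:laplace} with $\lambda=1$ gives $x^ne^{-x}\le\Gamma(n/\alpha)e^{-x}\int\psi_0|f|$ for all $x$, which is impossible. Hence $\int\psi_0f^-=\infty$, and the last assertion follows from Lemma~\ref{lem:sign}.
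\end{proof}

Let $f_C=f\,\I_{(0,C)}$ and $u=Rf_C$. Our candidate for $V(0,y)$ is $y^n+u(y)$.

\begin{lemma}\label{lem:u}
We have $u=0$ on $[C,\infty)$ and $u>0$ on $(0,C)$.
\end{lemma}
\begin{proof}
Take $\phi=f_C$ in \eqref{eq:laplace}. The first term on the right vanishes. In the second, $x<z<Ct^{1/\alpha}$, so that $t>(x/C)^\alpha$. Also $W_\lambda(z)\le\alpha^{-1}\lambda^{1/\alpha-1}e^{z\lambda^{1/\alpha}}$ by \eqref{eq:resolvents}. The transform is therefore $O(e^{-a\lambda})$ as $\lambda\to\infty$, for every $a<(x/C)^\alpha$. A function with such a Laplace transform vanishes almost everywhere on $(0,a)$; this is the theorem on bounded moments, see \cite[Section VI.5]{Yosida}. Hence $u=0$ almost everywhere on $(C,\infty)$. Since $u(y')=\mathbb E_{0,y'}[e^{-n\sigma_y/\alpha}]u(y)$ for $y'>y\ge C$, it vanishes on all of $[C,\infty)$.

For $y\in[y_0,C)$ the strong Markov property gives
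\[
0=u(C)=\mathbb E_{0,C}\int_0^{\sigma_y}e^{-ns/\alpha}\frac{f_C(Y_s)}{G(Y_s)}\,ds+\mathbb E_{0,C}[e^{-n\sigma_y/\alpha}]\,u(y).
\]
The first term is strictly negative, so $u(y)>0$. For $y<y_0$, apply the strong Markov property at the first entry to $[y_0,\infty)$. Before that time $f_C>0$, and at that time $u\ge0$.
\end{proof}

\begin{theorem}\label{thm:exc}
Suppose that $1<\alpha<2$, that $L$ has no negative jumps and that $n>0$. Let $C$ solve \eqref{eq:C}. Then $\tau^*=\inf\{s\ge t:X_s\ge C(1-s)^{1/\alpha}\}$ is optimal under $\mathbb P_{t,x}$ for all $x>0$, and
\[
V(t,x)=x^n+(1-t)^{n/\alpha}u\big(x(1-t)^{-1/\alpha}\big).
\]
The same rule is optimal for the normalised excursion, whose value is
\begin{equation}\label{eq:V00}
V(0,0)=\frac1{q(0)}\int_0^C\psi_1(y)f(y)\,dy .
\end{equation}
\end{theorem}
\begin{proof}
We have $y^n+u=R(f_C-f)$ and $f_C-f\ge0$. Thus $e^{-ns/\alpha}(Y_s^n+u(Y_s))$ is a supermartingale, and it dominates the payoff by Lemma~\ref{lem:u}. Hence $V(0,y)\le y^n+u(y)$. Let $\sigma$ be the first entry of $Y$ to $[C,\infty)$. Since $u$ vanishes there, the last term in \eqref{eq:dynkin} equals $u(y)$. This proves the first assertion.

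Under $\mathbb P_{0,0}$ the variable $\sup X^n$ is again integrable, by the argument of Lemma~\ref{lem:root}, because $\{\sup X>1\}$ has finite excursion measure. Also $\tau^*>0$. Replacing each stopping time $\tau$ by $\tau\vee\epsilon$ and letting $\epsilon\downarrow0$, we see that $\tau^*$ is optimal and that $V(0,0)=\lim_{\epsilon\downarrow0}\mathbb E_{0,0}[V(\epsilon,X_\epsilon)]$. Therefore
\[
V(0,0)=\frac{J(f_C)}{q(0)},\qquad J(\phi)=\int_0^1\!\!\int_0^\infty e_s(z)\phi_{1-s}(z)\,dz\,ds,
\]
provided $J(|f_C|)<\infty$. Let $b=(n-1)/\alpha>-1$. With horizon $T$ in place of $1$ the double integral is $T^{b-1}J(\phi)$. Multiplying by $Te^{-\lambda T}$ and integrating,
\[
\Gamma(1+b)\lambda^{-1-b}J(\phi)=-\int_0^\infty\!\!\int_0^\infty\partial_\lambda\Big[e^{-\lambda t}\big(W_\lambda'(z)-\lambda^{1/\alpha}W_\lambda(z)\big)\Big]\phi_t(z)\,dz\,dt .
\]
For $\phi=|f_C|$ the termwise integrals are absolutely summable, since $y^{\alpha-2}f$ is integrable at zero. So $J(|f_C|)<\infty$. For $\phi=f_C$ the contribution of $\lambda^{1/\alpha}W_\lambda$ is a multiple of $\int_0^C\psi_0f=0$. The $j$th term of $W_\lambda'$ contributes
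\[
\lambda^{-1-b}\,\frac{\Gamma(j+b+1)-j\Gamma(j+b)}{\Gamma(\alpha j+\alpha-1)}\int_0^Cy^{\alpha j+\alpha-2}f(y)\,dy,
\]
where $j\Gamma(j+b)$ is read as $0$ for $j=0$. The numerator equals $\Gamma(1+b)(b)_j$, and \eqref{eq:V00} follows.
\end{proof}

\begin{remark}
For $\alpha=2$ and $n=1$, $L$ is $\sqrt2$ times a Brownian motion, $f=(2-y^2)q$ and $\psi_0(y)=\int_0^ye^{s^2/4}ds$. Then \eqref{eq:C} and \eqref{eq:V00} return $\sqrt2$ times the threshold and the value found in \cite{HL}. The inequality $C>y_0$ is the counterpart of the main estimate in the appendix of \cite{HL}. Here it is immediate from the form of \eqref{eq:C}.
\end{remark}

\section{Optimal stopping of an $\alpha$-stable bridge}
We now allow any $\alpha\in(0,2)$ and any admissible $\rho\in(0,1)$, and take the linear payoff. The symbols $X$, $Y$, $V$, $u$ and $C$ are redefined accordingly.

\begin{definition}
For $t<1$ and $x\in\mathbb R$, $\mathbb P_{t,x}$ is the law of the stable bridge from $x$ at time $t$ to $0$ at time $1$. On $[t,s]$, $s<1$, it has density $q_{1-s}(X_s)/q_{1-t}(x)$ with respect to the law of $L$.
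\end{definition}

Let $V(t,x)=\sup_{t\le\tau\le1}\mathbb E_{t,x}[X_\tau]$. Under $\mathbf P_y$ set $Y_s=e^{s/\alpha}L_{1-e^{-s}}$. This is an Ornstein--Uhlenbeck process with generator $\sL=\mathcal A+\alpha^{-1}y\partial_y$, and $|Y_s|\to\infty$. For $t=1-e^{-s}$ we have $L_tq_{1-t}(L_t)=G(Y_s)$. Hence
\begin{equation}\label{eq:U}
V(t,x)=(1-t)^{1/\alpha}\frac{U(y)}{q(y)},\quad y=\frac{x}{(1-t)^{1/\alpha}},\qquad U(y)=\sup_{\sigma\le\infty}\mathbf E_y[G(Y_\sigma)],
\end{equation}
where $G(\pm\infty)=0$.

The function $\Phi(xt^{-1/\alpha})=\mathbf P_x(L_t>0)$ solves Kolmogorov's equation, and so does its $t$-derivative $-G(xt^{-1/\alpha})/(\alpha t)$. This gives
\begin{equation}\label{eq:eigen}
\sL\Phi=0,\qquad \sL G=-G .
\end{equation}
Now $G$ is bounded and $O(|y|^{-\alpha})$, and the densities of $L_t$, $\frac12\le t\le1$, are uniformly bounded. Hence $\mathbf E_y\int_0^\infty|G(Y_s)|ds<\infty$, and
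\begin{equation}\label{eq:potential}
G(y)=\mathbf E_y\int_0^\infty G(Y_s)\,ds,\qquad 0<U(y)\le\mathbf E_y\int_0^\infty G^+(Y_s)\,ds .
\end{equation}
If $Y^y$ and $Y^{y'}$ are driven by the same increments, then $\sup_s|G(Y^y_s)-G(Y^{y'}_s)|\to0$ almost surely as $y'\to y$. So $U$ is continuous. Put
\[
u=U-G\ge0,\qquad \sS=\{u=0\},\qquad C=\min\sS .
\]
The closed set $\sS$ lies in $(0,\infty)$ and contains every maximiser of $G$, so $C\in(0,\infty)$. By the general theory \cite[Section 2]{PS}, the first entry time of $\sS$ is optimal, and
\begin{equation}\label{eq:M}
M_s=u(Y_s)-\int_0^sG(Y_r)\,dr
\end{equation}
is a uniformly integrable supermartingale which is a martingale until that time. By \eqref{eq:potential}, $u(Y_s)\to0$ as $s\to\infty$.

We want to show that $\sS=[C,\infty)$. We first treat the Cauchy process, for which $U$ can be written down. The use of holomorphic functions for this process on a half-line follows the approach of \cite{KKMS}.

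\begin{theorem}\label{thm:cauchy}
Let $\alpha=1$ and $\rho\in(0,1)$. The equation
\begin{equation}\label{eq:theta}
\sin\Big(\pi\rho-\frac{\theta^2}{2\pi}\Big)\exp\Big(\frac1\pi\int_0^\theta s\cot s\,ds\Big)=\sin\pi\rho
\end{equation}
has a unique root $\theta\in(0,\pi)$, and $\sS=[C,\infty)$ with $C=\sin(\theta-\pi\rho)/\sin\theta$. Set
\[
c=-\cot\theta,\qquad a=\cot\Big(\pi\rho-\frac{\theta^2}{2\pi}\Big),\qquad E(z)=\exp\Big(\frac1\pi\int_c^\infty\frac{\operatorname{arccot}s}{s-z}\,ds\Big),
\]
with $\operatorname{arccot}$ valued in $(0,\pi)$. Then for $x\le c$,
\[
u(\cos\pi\rho+x\sin\pi\rho)=\frac1\pi\int_x^cE(s)\frac{(c-s)(s+a)}{(1+s^2)^2}\,ds .
\]
\end{theorem}
\begin{proof}
Write $\Lambda(\theta)=\frac1\pi\int_0^\theta s\cot s\,ds$. At $\theta=0$ the left side of \eqref{eq:theta} equals $\sin\pi\rho$ and has positive derivative, and it tends to $0$ as $\theta\uparrow\pi$. So there is a root in $(0,\pi)$. Fix one.

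Use the coordinate $x$ given by $y=\cos\pi\rho+x\sin\pi\rho$, and put $d=\cot\pi\rho$. Then $\pi G$ becomes $g(x)=(x+d)/(1+x^2)$, and $\sL$ becomes $(x-\mathcal H)\partial_x$, where $\mathcal H$ is the Hilbert transform. On the upper half-plane define
\[
K(z)=\frac{1-2dz-z^2+E(z)(z-c)(z+a)}{1+z^2},\qquad F(z)=\frac{K(z)}{1-iz}.
\]
The substitution $s=\cot v$ gives $\log E(i)=\Lambda(\pi-\theta)+i(\pi-\theta)^2/(2\pi)$. Also $\Lambda(\theta)+\Lambda(\pi-\theta)=\log(2\sin\theta)$, since the two sides have the same derivative and agree at $\pi/2$. Using \eqref{eq:theta},
\[
E(i)(c-i)(a+i)=\frac{-2ie^{i\pi\rho}e^{-\Lambda(\theta)}}{\sin(\pi\rho-\theta^2/2\pi)}=2-2di .
\]
So $K$ has no pole at $i$. Next, $E(z)$ behaves like $(c-z)^{\theta/\pi-1}$ near $c$, and $E(z)=1+O(|z|^{-1}\log|z|)$ at infinity. Thus $F$ is holomorphic, H\"older continuous up to the real line, and $O(|z|^{-2}\log|z|)$. Consequently $\int_{\mathbb R}F=0$ and $\operatorname{Im}F=\mathcal H\operatorname{Re}F$ on $\mathbb R$. The function $w(x)=\int_{-\infty}^x\operatorname{Re}F$ therefore vanishes at $\pm\infty$ and satisfies
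\[
\sL w=x\operatorname{Re}F-\operatorname{Im}F=-\operatorname{Im}K=-\frac{(x-c)(x+a)}{1+x^2}\operatorname{Im}E(x).
\]

For $x>c$, $E(x)$ is a positive multiple of $x+i=i(1-ix)$. Hence $w'=g'$ there, and $w=g$ on $[c,\infty)$. For $x<c$, $E(x)>0$ and
\[
(w-g)'(x)=E(x)\frac{(x-c)(x+a)}{(1+x^2)^2}.
\]
Since $w-g$ vanishes at $-\infty$ and at $c$, this derivative must change sign. So $-a<c$, and $w>g$ on $(-\infty,c)$. It follows also that $\sL w=0$ on $(-\infty,c)$ and $\sL w\le0$ on $[c,\infty)$.

Dynkin's formula applies to $w$ by mollification, because $w'$ is H\"older continuous and $xw'$ is bounded. Thus $w/\pi$, evaluated along $Y$, is a bounded supermartingale which dominates $G(Y)$. It is a martingale until the first entry to $\{w=g\}=[c,\infty)$. Hence $U=w/\pi$. As $\sS$ determines $c$, the root $\theta$ is unique.
\end{proof}

In the general case we work with $u$ itself. For $y\ge C$ let
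\[
N(y)=c_-\int_{-\infty}^Cu(z)(y-z)^{-1-\alpha}\,dz .
\]
This is the rate at which a process at $y$ gains value by jumping below $C$, while by \eqref{eq:M} waiting costs $G(y)$ per unit time. The following comparison is the key step, and most of the appendix is devoted to it.

\begin{prop}\label{prop:key}
For every $\alpha\in(0,2)$ and every admissible $\rho\in(0,1)$, we have $N\le G$ on $[C,\infty)$.
\end{prop}

\begin{theorem}\label{thm:bridge}
Let $L$ be a non-monotone strictly stable process of index $\alpha\in(0,2)$, and let $X$ be its bridge to zero. There is $C\in(0,\infty)$ such that $V(t,x)=x$ if and only if $x\ge C(1-t)^{1/\alpha}$. For all $t\in[0,1)$ and $x\in\mathbb R$, the stopping time
\[
\tau^*=\inf\{s\ge t:X_s\ge C(1-s)^{1/\alpha}\}
\]
maximises $\mathbb E_{t,x}[X_\tau]$.
\end{theorem}
\begin{proof}
Start $Y$ at $y>C$, and let $\sigma$ be its first entry to $\sS\cup(-\infty,C]$. Then $u(Y_\sigma)=0$ unless $Y$ jumps at time $\sigma$ from $[C,\infty)$ into $(-\infty,C)$. The compensation formula gives $\mathbf E_y[u(Y_\sigma)]=\mathbf E_y\int_0^\sigma N(Y_s)ds$. Since $M$ is a martingale up to $\sigma$,
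\[
u(y)=\mathbf E_y\int_0^\sigma\big(N(Y_s)-G(Y_s)\big)\,ds\le0 .
\]
Hence $\sS=[C,\infty)$, and the theorem follows from \eqref{eq:U}.
\end{proof}

Part (i) of the next result uses the ratio method of \cite{BL,CPT}. Both parts reduce to Shepp's equation if we put $\alpha=2$.

\begin{corollary}\label{cor:onesided}
Let $1<\alpha<2$.
\begin{enumerate}
\item[(i)] If $L$ has no positive jumps, then $C$ is the smallest maximiser of $G/\Phi$, and $U(y)=G(C)\Phi(y)/\Phi(C)$ for $y\le C$.
\item[(ii)] If $L$ has no negative jumps, then $C$ is the unique root of $\int_{-\infty}^CG(y)\psi(y)\,dy=0$, where $\psi(y)=\int_0^\infty e^{sy-s^\alpha}ds$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) By \eqref{eq:eigen}, $Y$ reaches $b\ge y$ from $y$ with probability $\Phi(y)/\Phi(b)$. This gives the formula for $U$ and shows that $C$ maximises $G/\Phi$. If $b$ is any maximiser, then the martingale $G(b)\Phi(Y)/\Phi(b)$ dominates $G(Y)$, so $b\in\sS$.

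(ii) We have $\int_{-\infty}^0|G|\psi<\infty$. Also $\int_0^\infty G\psi=\infty$, since $\int e^{sy}G(y)dy=\alpha s^{\alpha-1}e^{s^\alpha}$. So there is a unique root $c$, and $c>0$. Let $\phi=-G\,\I_{(-\infty,c)}$ and $\tilde u(y)=\mathbf E_y\int_0^\infty\phi(Y_s)ds$. By the second formula in \eqref{eq:resolvents}, for $x>0$,
\[
\int_0^\infty e^{-\lambda T}\tilde u(xT^{-1/\alpha})\,dT=\frac{e^{-x\lambda^{1/\alpha}}}{\lambda}\int_{\mathbb R}\psi\phi-\int_0^\infty\!\!\int_x^\infty e^{-\lambda t}W_\lambda(z-x)\phi(zt^{-1/\alpha})\,dz\,\frac{dt}t .
\]
The first term vanishes. The proof of Lemma~\ref{lem:u}, with $y_0=0$ and no discounting, now shows that $\tilde u=0$ on $[c,\infty)$ and $\tilde u>0$ elsewhere. By \eqref{eq:potential}, $G+\tilde u$ is the potential of $G\,\I_{[c,\infty)}\ge0$. As in Theorem~\ref{thm:exc} we conclude that $\tilde u=u$, so $c=C$.
\end{proof}

\appendix
\section{Proofs of Key Results}
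We say that a function \emph{shows the pattern} $(+,-,+)$ if it takes these strict signs at some points $x_1<x_2<x_3$, and similarly for $(-,+,-)$.

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
We first show that $\ell=q'/q$ is quasi-concave, using a factorisation due to Simon~\cite{SimonBell} and Kwa\'snicki~\cite[Section 5]{Kw}. The L\'evy density of $L$ is the Laplace transform of a multiple of $s^\alpha$. Splitting this function into its integer and fractional parts writes the density $p$ of $L_1$ as $h*g$. Here $h$ is a smooth P\'olya frequency function, that is, a limit of convolutions of shifted exponential densities, and $g$ is a weak limit of finite mixtures of exponential densities on $(0,\infty)$.

Suppose that $g$ is itself such a mixture, and let $s\in\mathbb R$. Then $g'+sg$ consists of a positive atom at zero followed by a function with the sign of $g'/g+s$, which is nondecreasing. So it does not show $(-,+,-)$. By Rolle's theorem, convolution with an exponential density cannot create this pattern, and neither can pointwise limits. Hence $p'+sp$ does not show $(-,+,-)$. Equivalently, $\ell-s$ does not show $(+,-,+)$ for any $s$, as claimed.

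Fix $y>0$ and let
\[
D(z)=\partial_y\frac{q(y+z)}{q(y)}=\big(\ell(y+z)-\ell(y)\big)\frac{q(y+z)}{q(y)} .
\]
Differentiating \eqref{eq:qid} gives $\int zD(z)\nu(dz)=-1$. Together with quasi-concavity, this provides $z_0\in[0,\infty)$ with $D\ge0$ on $(0,z_0)$ and $D\le0$ on $(z_0,\infty)$. The function $\kappa(z)=\chi(z/y)/z$ increases from $\kappa(0+)=0$. Therefore
\[
\int_0^\infty\chi(z/y)D(z)\,\nu(dz)\le\kappa(z_0)\int_0^\infty zD(z)\,\nu(dz)\le0 .
\]
Since $\chi(z/y)$ is strictly decreasing in $y$, so is
\[
\frac{f(y)}{y^{n+1}q(y)}+n=\int_0^\infty\chi(z/y)\frac{q(y+z)}{q(y)}\,\nu(dz).
\]
This tends to $\infty$ as $y\downarrow0$, by Fatou's lemma. It tends to $0$ as $y\to\infty$, because quasi-concavity gives $q(y+z)/q(y)\le e^{-\delta z}$ for some $\delta>0$ and all large $y$.
\end{proof}

We prepare the proof of Proposition~\ref{prop:key} with four lemmas. For $y>0$ let
\[
r(y)=-\frac{yG'(y)}{G(y)}=-\frac{G'(y)}{q(y)} .
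\]
The first lemma is a two-sided counterpart of a unimodality result of Simon~\cite{SimonPower} for positive stable laws.

\begin{lemma}\label{lem:shape}
The function $\min(r^+,\alpha)$ is nondecreasing on $(0,\infty)$.
\end{lemma}
\begin{proof}
We use the following case of \cite[Theorem 1.1]{Kw}. Let $\varphi$ vanish near $0$, with $s\varphi(s)\ge0$ and $\int|\varphi(s)||s|^{-3}ds<\infty$. Suppose that $\varphi-k$ changes sign at most once for each integer $k$. Then, for real $b$ and $c$,
\begin{equation}\label{eq:Kw}
\exp\Big(c-ib\xi+\int_{\mathbb R}\Big[\frac1{i\xi+s}-\Big(\frac1s-\frac{i\xi}{s^2}\Big)\I\{|s|\ge1\}\Big]\varphi(s)\,ds\Big)
\end{equation}
equals $\int e^{-i\xi y}\mu(dy)$ for a finite positive measure $\mu$. If $\mu$ has a smooth density, then its second derivative changes sign exactly twice, in the order $+,-,+$.

Fix $\lambda\in(0,1]$. The Fourier transform of $G'/\alpha+\lambda q$ is $\xi^2F(\xi)$, where
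\[
F(\xi)=\xi^{-2}\,e^{-\Psi(\xi)}\,(\lambda+\Psi(\xi)).
\]
Each of the three factors can be written in the form \eqref{eq:Kw}. For the first, $\varphi=\operatorname{sgn}$. For the second, this is the L\'evy--Khintchine formula. For the third, it is the Poisson formula for the bounded harmonic function $\arg(\lambda+\Psi)$ on $\operatorname{Re}\xi>0$. Adding the three contributions, $F$ corresponds to
\[
\varphi(s)=1+\frac{v-\eta}\pi,\qquad v=s^\alpha\sin\pi\gamma,\qquad \eta=\arg(\lambda+s^\alpha e^{i\pi\gamma})\in[0,\pi],\qquad s>0 .
\]
The same expression with $\alpha\rho$ in place of $\gamma$ gives $-\varphi(-s)$.

If $\gamma=1$, then $0\le\varphi\le1$ on $(0,\infty)$. If $\gamma<1$, then $\varphi$ is positive and continuous there, and tends to infinity. In that case $\varphi(s)=k$ forces $v\in((k-1)\pi,k\pi)$ and
\[
\cot v-\lambda/v=\cot\pi\gamma .
\]
The left side has derivative $\lambda/v^2-1/\sin^2v<0$, so each positive integer is attained at most once. The negative half-line is handled in the same way. Hence $\varphi(s)\I\{|s|>\epsilon\}$ satisfies the hypotheses above, and the theorem applies to
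\[
F_\epsilon(\xi)=F(\xi)\exp\Big(-\int_{-\epsilon}^\epsilon\frac{\varphi(s)}{i\xi+s}\,ds\Big).
\]
Since $s\varphi(s)\ge0$, we have $|F_\epsilon|\le|F|$. So the corresponding density $f_\epsilon$ is smooth, and $-f_\epsilon''\to G'/\alpha+\lambda q$ uniformly by dominated convergence. The limit therefore does not show $(+,-,+)$. It is positive at $0$ and has the sign of $\alpha\lambda-r$ on $(0,\infty)$. Thus $r(y)>\alpha\lambda$ implies $r\ge\alpha\lambda$ on $[y,\infty)$. As $\lambda\in(0,1]$ is arbitrary, the lemma follows.
\end{proof}

Note that $r(0+)=-1$ and $G(\infty)=0$. Define
\[
y_*=\sup\{y:r(y)\le0\},\qquad y_\alpha=\inf\{y:r(y)\ge\alpha\}\in(y_*,\infty].
\]
By Lemma~\ref{lem:shape}, $G$ increases on $(0,y_*]$ to its maximum $G_*=G(y_*)$. In particular $C\le y_*$. Let $G_-=\max(-G)$.

\begin{lemma}\label{lem:mix}
\begin{enumerate}
\item[(a)] For $y>0$ and $w=(y/y_*)^{1/\rho}$, we have $G(y)\ge G_*we^{1-w}$. Also $G_-\le\rho/(e\hat\rho)$.
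\item[(b)] If $\rho\ge\frac12$, then $G_*\le\hat\rho/2$ and $y_\alpha\ge y_*\sqrt{1+\alpha}$.
\item[(c)] If $\rho\le\frac12$, then $q$ is increasing on $(-\infty,0)$ and $G_-\le\rho\min(1,\alpha)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_a$ have Laplace transform $e^{-\lambda^a}$, $0<a\le1$, and take all factors below to be independent. Given $L_1<0$, the variable $-L_1$ has the law of $Z=(S_\gamma/S_{\hat\rho})^{\hat\rho}$, see \cite[Chapter 3]{Zol}. Thus $G(e^s)/\hat\rho$ is the density of $\log Z$. By Kanter's formula \cite{Kanter}, $S_a^{-a}$ has a factor $\mathbf e^{1-a}$, with $\mathbf e$ standard exponential. For $a\le\frac12$, subordination gives $S_a^{-a}\overset d=S_{1/2}^{-1/2}S_{2a}^{-a}$. So in that case $S_a^{-a}$ has a factor $|\mathcal N|$, with $\mathcal N$ standard normal. The density of $\log|\mathcal N|$ is at most $\sqrt{2/(\pi e)}<\frac12$.

(a) Since $Z$ has a factor $\mathbf e^\rho$, there is a positive variable $\Omega$ with $G(y)=(\hat\rho/\rho)\,\mathbb E[w\Omega e^{-w\Omega}]$. Let $\tilde{\mathbb E}$ denote expectation after weighting by $\Omega e^{-\Omega}$ and normalising. The condition $G'(y_*)=0$ says that $\tilde{\mathbb E}[\Omega]=1$. By Jensen's inequality, $G(y)/G_*=w\,\tilde{\mathbb E}[e^{(1-w)\Omega}]\ge we^{1-w}$. The representation also gives $G_*\le\hat\rho/(e\rho)$, and replacing $L$ by $-L$ gives the bound on $G_-$.

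(b) Here $Z$ has a factor $|\mathcal N|$, so $G_*\le\hat\rho/2$. Moreover, on $(0,\infty)$, $q$ is a mixture of the functions $e^{-sy^2}$. Hence $q$ is decreasing and $-q'/(yq)=(1+r)/y^2$ is nonincreasing. Now compare the values at $y_*$ and $y_\alpha$.

(c) The argument for (b), applied to $-L$, gives the monotonicity and $G_-\le\rho/2$. If $\alpha\le1$, then $(S_{\alpha\rho}/S_\rho)^\rho$ also has a factor $|\mathcal N|^{-1/\alpha}$, which gives $G_-\le\alpha\rho/2$.
\end{proof}

\begin{lemma}\label{lem:half}
If $\rho\le\frac12$, then $U\le\gamma\rho/2$ on $(-\infty,0]$.
\end{lemma}
\begin{proof}
Let $I_\pm=\mathbf E_0\int_0^\infty G^\pm(Y_s)ds$. By \eqref{eq:potential} and Lemma~\ref{lem:mix}(c), for $y\le0$,
\[
U(y)\le\int_0^1\frac{dt}{1-t}\int_0^\infty q_t(y-z)\,z\,q_{1-t}(z)\,dz\le I_+ .
\]
We have $I_+-I_-=G(0)=0$. Replacing $t$ by $1-t$ in $I_-$,
\[
I_++I_-=\int_0^1\frac{dt}{t(1-t)}\int_0^\infty|G(-zt^{-1/\alpha})|\,G(z(1-t)^{-1/\alpha})\,\frac{dz}z .
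\]
In the variables $x_1=zt^{-1/\alpha}$ and $x_2=z(1-t)^{-1/\alpha}$, this is $\alpha\int_0^\infty q(-x_1)dx_1\int_0^\infty q(x_2)dx_2=\gamma\rho$.
\end{proof}

For $\beta\ge0$ let $h_\beta=\sup(G+\beta\Phi)-G-\beta\Phi$. Then $h_\beta\ge0$, and $\sL h_\beta=G$ by \eqref{eq:eigen}.

\begin{lemma}\label{lem:compare}
We have $u\le h_\beta$. If $\lambda\in[0,1]$ and $u\le\lambda h_\beta$ on $(-\infty,0]$, then $u\le\lambda h_\beta$ on $\mathbb R$, and $N(y)\le\lambda G(y)$ at every zero $y\ge C$ of $h_\beta$.
\end{lemma}
\begin{proof}
Since $\Phi(Y)$ is a bounded martingale, $U+\beta\Phi\le\sup(G+\beta\Phi)$. This is the first claim. For $y>0$, let $\sigma$ be the first entry to $\sS\cup(-\infty,0]$. Before $\sigma$ we have $G(Y)>0$, so
\[
u(y)=\mathbf E_y\Big[u(Y_\sigma)-\int_0^\sigma G(Y_s)ds\Big]\le\lambda\,\mathbf E_y\Big[h_\beta(Y_\sigma)-\int_0^\sigma G(Y_s)ds\Big]=\lambda h_\beta(y).
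\]
At a zero $y\ge C$ of $h_\beta$ we also have $h_\beta'(y)=0$. Hence
\[
\lambda G(y)=\lambda\sL h_\beta(y)=\int\lambda h_\beta(y+z)\,\nu(dz)\ge N(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We may assume $\gamma<1$, since otherwise $N=0$. Note that $N$ is decreasing. There are three ranges of $y$ to consider.

\medskip
\noindent{\bf Case 1: $C\le y\le y_*$.}
Since $M$ is a supermartingale and $u(C)=0$, we have $\mathbf E_C[u(Y_s)]\le\mathbf E_C\int_0^sG(Y_r)dr$. As $s\downarrow0$, the measures $s^{-1}\mathbf P_C(Y_s-C\in\cdot)$ converge vaguely to $\nu$ away from zero. Hence $N(C)\le G(C)$, and so
\[
N(y)\le N(C)\le G(C)\le G(y).
\]

\noindent{\bf Case 2: $y_*\le y\le y_\alpha$.}
Let $\beta=r(y)\in[0,\alpha]$. On $(0,\infty)$ the derivative of $G+\beta\Phi$ is $(\beta-r)q$. By Lemma~\ref{lem:shape} it is nonnegative before $y$ and nonpositive after $y$. On $(-\infty,0]$ we have $G+\beta\Phi\le\beta\Phi(0)$. Thus $h_\beta(y)=0$, and Lemma~\ref{lem:compare} with $\lambda=1$ gives $N(y)\le G(y)$.

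\medskip
\noindent{\bf Case 3: $y>y_\alpha$.}
The function $z^\alpha G(z)$ is nonincreasing on $[y_\alpha,\infty)$. The tail expansion of the stable density \cite[Chapter 2]{Zol} reads
\[
z^\alpha G(z)=c_--\frac{\Gamma(1+2\alpha)\sin2\pi\gamma}{2\pi}z^{-\alpha}+o(z^{-\alpha}),\qquad z\to\infty .
\]
It follows that $\gamma\ge\frac12$ and $G(y)\ge c_-y^{-\alpha}$. So it is enough to show that $T=y^\alpha N(y)/c_-$ is at most $1$.

Let $A=\sup_{z\le0}u(z)$ and $B=\min(A,G_*)$. We claim that $u\le(B/G_*)h_0$. If $A\ge G_*$ this is the first assertion of Lemma~\ref{lem:compare}. Otherwise it follows from the second, as $h_0\ge G_*$ on $(-\infty,0]$. By Lemma~\ref{lem:mix}(a) and the inequality $e^{1-w}\ge2-w$,
\[
u(z)\le B\big(1-(z/y_*)^{1/\rho}\big)^2=B\,\mathbb P(y_*\omega^\rho>z),\qquad 0<z<y_*,
\]
where $\omega$ has density $2(1-s)$ on $(0,1)$. Combining this with $u\le A$ on $(-\infty,0]$ and integrating,
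\begin{equation}\label{eq:T}
T\le\frac{A-B}\alpha+\frac B\alpha\,\mathbb E\Big[\Big(1-\frac{y_*}y\omega^\rho\Big)^{-\alpha}\Big].
\end{equation}
For $0<a<1$, Jensen's inequality and a series expansion give
\begin{equation}\label{eq:moment}
\mathbb E[(1-a\sqrt\omega)^{-\alpha}]^{2/\alpha}\le\mathbb E[(1-a\sqrt\omega)^{-2}]=\sum_{k\ge0}\frac{8(k+1)a^k}{(k+2)(k+4)}\le\frac{16}{15(1-a)} .
\end{equation}
The right side is less than $4$ for $a^2=1/2$, and less than $25/9$ for $a^2=3/8$.

\smallskip
\emph{Suppose that $\rho>\frac12$.} Then $\alpha>1$, because $\gamma\ge\frac12$. Lemma~\ref{lem:mix}(b) gives $y_*/y\le1/\sqrt2$ and $B\le\hat\rho/2$. Since $U\le G_*$, we have $A-B\le G_-\le\rho/(e\hat\rho)$. Also $\omega^\rho\le\sqrt\omega$, and $2^\alpha\le2\alpha$ on $[1,2]$. By \eqref{eq:T} and \eqref{eq:moment},
\[
T\le\frac\rho{e\gamma}+\frac{\hat\rho\,2^\alpha}{2\alpha}\le\frac{2\rho}e+\hat\rho<1 .
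\]

\emph{Suppose that $\rho\le\frac12$.} Since $\sup(G+\alpha\Phi)\ge\alpha$ and $\Phi(0)=\rho$, we have $h_\alpha\ge\gamma+|G|$ on $(-\infty,0]$. On the same half-line, Lemmas~\ref{lem:mix}(c) and~\ref{lem:half} give
\[
2u=2U+2|G|\le\gamma\rho+\tfrac14+|G|\le\gamma+|G|,
\]
because $\gamma\hat\rho\ge\frac14$. By Case 2, $h_\alpha(y_\alpha)=0$. Lemma~\ref{lem:compare} with $\lambda=\frac12$ therefore gives
\[
N(y)\le N(y_\alpha)\le G(y_\alpha)/2\le G_*/2 .
\]
If $G(y)\ge G_*/2$ we are done. Otherwise, by Lemma~\ref{lem:mix}(a), $w=(y/y_*)^{1/\rho}>1$ satisfies $we^{1-w}<\frac12$. Since $\frac83e^{-5/3}>\frac12$, this forces $w>\frac83$. Concavity gives $1-x^\rho\ge2\rho(1-\sqrt x)$ on $[0,1]$, so
\[
1-\frac{y_*}y\omega^\rho\ge2\rho\big(1-\sqrt{3\omega/8}\big).
\]
Also $A\le\gamma\rho/2+G_-\le\rho\min(1,\alpha)$. The expectation in \eqref{eq:T} is at least $1$, so we may replace $B$ there by $A$. With \eqref{eq:moment} we obtain
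\[
T\le\frac A\alpha\Big(\frac5{6\rho}\Big)^\alpha\le\frac{\rho^{1-\alpha}}{\max(1,\alpha)}\Big(\frac56\Big)^\alpha .
\]
This is less than $1$ if $\alpha\le1$. If $\alpha=1+x$ with $0<x<1$, then $\rho\ge x/(1+x)$ because $\gamma\le1$. Hence
\[
\log T\le m(x)-(1+x)\log\tfrac65,\qquad m(x)=(x-1)\log(1+x)-x\log x .
\]
We have $m''(x)=(x-1)/(x(1+x)^2)<0$. Moreover $m(\frac14)<0.18$ and $m'(\frac14)=\log5-\frac85\in(0,0.01)$. The tangent at $\frac14$ gives $m(x)<0.18+0.01x$. Since $\log\frac65>0.18$, we conclude that $T<1$.
\end{proof}

\end{document}
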